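# Streak Splicing: Off-Policy Learning without the Curse of Horizon in Mixing Latent Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential studies record each subject once, under a randomized rule for choosing tasks or treatments, and are then used to assess other rules. Importance weighting does this at a cost exponential in the horizon. Markov methods avoid that cost, but do not apply when subjects differ in a persistent, unobserved way. We show that such heterogeneity need not bring the curse of horizon back. Suppose that there are $M$ latent types, and that within each type the observed state is Markov and satisfies a strong mixing condition. Suppose also that the logging policy is Markov and gives each action probability at least $p$. We prove that two populations whose logs are within $\delta$ in total variation are within $4M\delta^\theta$ under every history-dependent policy, where $\theta>0$ depends only on $p$ and the mixing constants. The types need not be separated or identifiable. With those constants fixed, an $\varepsilon$-optimal policy can therefore be learned from a number of records polynomial in $M/\varepsilon$. This number is free of the horizon when the dynamics of the types are known, and nearly linear in it when they are unknown and tabular. Lower bounds show that the degree of the polynomial must grow as $p$ decreases, and that bounded marginal density ratios cannot replace mixing. The results concern sample size, not computation.

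## 1 Introduction

Clinical follow-up, mobile health and multi-stage labeling all produce logs of sequential decisions. At each stage a task or treatment is drawn at random and its outcome is recorded. The analyst then asks how another decision rule would have performed. Inverse-propensity weighting (IPW) answers this without a model, but it relies on the records that agree with the new rule at every stage. Their share falls exponentially with the number of stages $Q$. This is the curse of horizon.

Consider a cardiac follow-up program. At each visit the clinic may order a stress test, adjust medication or wait, and the choice affects the patient's status at the next visit. Patients also differ by an unrecorded disease subtype. A good rule learns about the subtype from earlier results, so it depends on the whole history. Because the subtype persists, the pooled records are not Markov. Because subtypes may be nearly alike, patients cannot be reliably clustered.

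Ye, Zhang and Qu (2026) meet the curse of horizon when learning which costly tasks to order during labeling. Their Streak Learning objective gives credit to runs of decisions that agree with a target policy. Separately, they use a latent variable model to impute outcomes that were not acquired. They aim to escape the curse under positivity and ignorability, which alone cannot suffice for estimating a policy's value (Theorem 4(ii)). Their two ingredients nevertheless suggest a question: can streaks and latent imputation escape it together?

We show that they can, even when actions change the subject's later state. Our construction, *streak splicing*, copies runs of a subject's real transitions and imputes the gaps between them. We then extrapolate analytically to the point at which the gaps disappear.

We make three contributions. First, for latent Markov models with a mixing observed state and a positive Markov logging policy, we prove that

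$$\text{distance under any policy}\;\le\;4M\,(\text{distance between the logs})^{\theta}.$$

Here $\theta$ depends only on the positivity and mixing constants. The horizon does not appear.

Second, with those constants fixed, we obtain evaluation and learning guarantees polynomial in $M/\varepsilon$, for any bounded reward of the whole trajectory. Unknown dynamics cost an additional factor nearly linear in the size of the transition table. General latent Markov decision processes require exponentially many records in $M$ (Kwon et al., 2021). To our knowledge, all previous polynomial bounds with type-dependent transitions need information that tells the types apart, such as a separation or rank condition.

Third, we show that a power of $M$ is unavoidable, that the exponent of $M/\varepsilon$ must be at least of order $1/p$, and that without mixing four types already restore the curse.

Section 2 gives the setting and related work. Section 3 describes streak splicing and the estimators. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

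## 2 Background

### 2.1 Notation and Latent Markov Setting

A subject has an unobserved type $z\in\mathcal Z$, drawn from an unknown distribution $\rho$, and starts in a fixed state $S_0$. At stage $t=1,\dots,Q$, an action $A_t\in\mathcal A$ is chosen. Given the type and the past, an outcome $W_t\in\mathcal W$ and a new state $S_t\in\mathcal S$ are drawn as

$$(W_t,S_t)\sim f^z_t(\cdot\mid S_{t-1},A_t).$$

The sets $\mathcal A,\mathcal W,\mathcal S$ are finite. The kernels may vary freely with $t$ and may contain zeros.

A policy $\pi$ chooses $A_t$, possibly at random, from the entire observed history. Let $P^\pi_z$ be the law of the full history $H_Q$ for type $z$. For a signed measure $\Delta$ on $\mathcal Z$, put $P^\pi_\Delta=\int P_z^\pi\,\Delta(dz)$. A known reward $r(H_Q)\in[-1,1]$ has value $V_\rho(\pi)=P^\pi_\rho r$. We observe $n$ independent histories from $P^0_\rho$, the law under a logging policy $\pi^0$.

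We write $\|\cdot\|$ for the $\ell_1$ norm of a measure, $\mathrm{TV}(P,P')=\|P-P'\|/2$, and $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Assumption 1 (Ignorability and Positivity).** Whatever the type and earlier history, the logged action is drawn from a known law $\pi^0_t(\cdot\mid S_{t-1})$. This law gives every action probability at least $p\in(0,1/2]$.

**Assumption 2 (Mixing).** The stages are divided into consecutive blocks of at most $\tau$ stages. For some $\beta\in(0,1]$, one of the following holds for all blocks, types and starting states.

- **(a)** Under $\pi^0$, the block ends in each state with probability at least $\beta$.
- **(b)** Under every policy, the law of the state at the end of block $j$ lies between $\beta\nu_j$ and $\nu_j/\beta$. The probability vector $\nu_j$ depends only on $j$.

Condition (a) concerns only the logging process, but forces $|\mathcal S|\le1/\beta$. Condition (b) allows arbitrarily many states. Neither restricts the outcomes $W_t$, and the latent type never mixes.

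**Assumption 3 (Effective Number of Types).** There is a set $\mathcal N\subseteq\mathcal Z$ of at most $M$ types such that each $z$ has some $z_0\in\mathcal N$ with

$$\sum_{t=1}^Q\max_{s,a}\mathsf h^2\{f_t^z(\cdot\mid s,a),f_t^{z_0}(\cdot\mid s,a)\}\le1 .$$

This holds trivially when there are at most $M$ types.

### 2.2 Related Works: Off-Policy Evaluation and Latent Models

Marginalized importance weights remove the exponential variance in fully observed Markov models (Liu et al., 2018; Kallus and Uehara, 2020). Hu and Wager (2023) allow a hidden state, provided that it also mixes. Zhang and Jiang (2025) treat history-dependent targets under conditions that make the hidden state recoverable. Ye et al. (2024) relax full matching by changing the objective. For feature acquisition, von Kleist et al. (2023) gain efficiency by assuming that tests do not affect the subject.

Our model is a latent Markov decision process (MDP). Kwon et al. (2021) proved that learning one can take exponentially many episodes in $M$, even with online experimentation. Kwon et al. (2024) gave a general upper bound, also exponential in $M$. Polynomial bounds are known under separation conditions (Kausik et al., 2023; Chen et al., 2024). Table 1 compares these results.

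**Table 1.** Guarantees for sequential policies.

| Approach | Persistent hidden type | Main extra condition | Sample size |
|---|---|---|---|
| IPW | Yes | None | Exponential in $Q$ |
| Marginalized weights | No | Bounded marginal ratios | Polynomial in $Q$ |
| General latent MDPs | Yes | Online experiments | Exponential in $M$ |
| Separated latent MDPs | Yes | Distinguishable types | Polynomial in $M,Q$ |
| **This work** | Yes | Mixing observed state | Polynomial in $M$, at most nearly linear in $Q$ |

The proof borrows several ideas. Analytic continuation combined with linear programming duality comes from lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Localizing before inverting appears in De et al. (2016), and extrapolating from added noise in Cook and Stefanski (1994). Fonteneau et al. (2013) stitch trajectories across subjects. Our rule for selecting a type is the $\rho$-estimator of Baraud and Birgé (2018).

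Population recovery starts from data erased with known probabilities. Here the chance of reaching a state depends on the unknown type, and a wrong action alters what follows. Streak splicing is designed to handle both difficulties.

## 3 Methodology

### 3.1 Policies as Weights

Index the blocks by $j=1,\dots,J$. Let $o_j$ be the record of block $j$, let $s_j=\sigma(o_j)$ be its final state, and put $h_j=(o_1,\dots,o_j)$. Write $B^z_j(o\mid s)$ for the law of a block under logging. For a law $T$ on block records, $T^\sigma$ denotes the law of the final state.

Under a policy $\pi$, the next block has law $\omega B^z_j$, where $\omega(o)$ is the product of the ratios $\pi/\pi^0$ over the block. The weight $\omega$ is at most $p^{-\tau}$ and does not depend on $z$.

Call a weight *admissible* for a block and starting state if it is a convex combination of such products. The constant $1$ is admissible. By linearity, $\omega B_j^z$ is a probability law for every admissible $\omega$, and it obeys the bounds in Assumption 2(b) when that case applies.

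A *control* assigns an admissible weight $\omega_j(\cdot\mid h_{j-1})$ to every past. Its conditional laws are

$$T^z_j=\omega_j(\cdot\mid h_{j-1})\,B^z_j(\cdot\mid s_{j-1}),$$

and $P_z^\omega$ is their product. It has *cap* $\Gamma$ if all its weights are at most $\Gamma$. A control with cap $1$ reproduces the logging law.

We lower the cap in small steps. Fix a small $\eta>0$. For an admissible $\omega\le\Gamma$, set

$$(\omega',\Gamma')=\begin{cases}(1,\;1),&\Gamma\le1+\eta,\\ \big((1-\eta)\omega+\eta,\;1+(1-\eta)(\Gamma-1)\big),&\text{otherwise}.\end{cases}\tag{1}$$

In both cases $\omega'$ is admissible and $(1-\eta)\omega\le\omega'\le\Gamma'$.

### 3.2 Streak Splicing

Fix a control with cap $\Gamma$, a reference type $y\in\mathcal N$, and parameters

$$u\in[4\eta,8\eta],\qquad v\in[0,1/4].\tag{2}$$

The splicer runs a real subject of unknown type using weights at most $\Gamma'$. Meanwhile it writes a synthetic history $h_J$. It imputes from $R_j=T^y_j$, evaluated at the synthetic past. It begins on a streak.

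**On a streak**, the real and synthetic states agree. Let $\omega=\omega_j(\cdot\mid h_{j-1})$, run the real block with weight $\omega'$, and observe $\tilde o$. With probability $(1-u)\omega(\tilde o)/\omega'(\tilde o)$, write $o_j=\tilde o$ and continue the streak. Otherwise write a fresh draw from $R_j$, leave the streak, and store

$$(m_1,m_2)=\big(u\,\omega(\tilde o),\;\omega'(\tilde o)-\omega(\tilde o)\big).$$

**Off a streak**, the real subject is in some state $\tilde s$. The splicer runs one real block, observes $\tilde o$ with final state $\tilde s'$, and computes a number $q\in[0,1/2]$. It starts a new streak with probability $qm_1/(m_1+m_2)$. If it does not, it updates

$$(m_1,m_2)\leftarrow\big((1-q)m_1+(1-v)m_2,\;v\,m_2\big).\tag{3}$$

The remaining details depend on the case of Assumption 2.

- **Case (a).** Run the real block with weight $1$. Write $o_j\sim R_j$ and put $q=\frac12\mathbb I\{\tilde s'=\sigma(o_j)\}$.
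- **Case (b).** Let $\bar\omega$ be the average of $\omega_j(\cdot\mid h_{j-2},o)$ over $o\sim R_{j-1}$ conditioned on $\sigma(o)=\tilde s$. Define $\bar P^z(\tilde s,\cdot)=\{\bar\omega B_j^z(\cdot\mid\tilde s)\}^\sigma$. Run the real block with weight $\bar\omega'$ and put

$$q=\frac{\beta^2}{4}\,\frac{\bar\omega(\tilde o)}{\bar\omega'(\tilde o)}\,\frac{R_j^\sigma(\tilde s')}{\bar P^y(\tilde s,\tilde s')}.$$

In case (b), the splicer writes a draw from $R_j$ conditioned on ending in $\tilde s'$ if a new streak starts, and an unconditioned draw otherwise.

The parameter $u$ is the rate at which streaks break. Setting $u=0$ formally is not enough to recover the target, because the signed remainder $\omega'-\omega$ still moves the real state. The parameter $v$ holds this remainder back while mixing erases it. The law of the synthetic history is a polynomial in $(u,v)$, and at $(0,1)$ it equals the target law exactly.

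### 3.3 Value Estimation and Policy Learning

Splicing is a device for the analysis. The two estimators it justifies use only the logs.

When the kernels are known, choose a *calibrated score*

$$\phi\in\operatorname*{argmin}_{\|\phi\|_\infty\le L}\ \sup_{z\in\mathcal Z}\big|P^0_z\phi-P^\pi_zr\big|,\tag{4}$$

and estimate $V_\rho(\pi)$ by the sample mean of $\phi$. This convex program does not involve $\rho$.

More generally, take $N$ candidate populations, each specified by its types and their distribution. For each ordered pair of candidates, form the set of histories to which the first gives greater logging probability. Select the candidate $\hat\rho$ whose largest deviation from the empirical frequencies of these sets is smallest (Yatracos, 1985). Then return an optimal policy for $\hat\rho$.

## 4 Theoretical Results

### 4.1 A Horizon-Free Change of Policy

**Theorem 1 (Change of Policy).** *Suppose Assumptions 1–3 hold. There is a finite $c>0$, depending only on $\beta$, such that the following holds with $\theta=p^{c\tau}$. For every history-dependent policy $\pi$ and every signed measure $\Delta$ with $\|\Delta\|\le1$,*

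$$\|P^\pi_\Delta\|\le4M\,\|P^0_\Delta\|^\theta .$$

*In particular, any two type distributions satisfy*

$$\sup_\pi\mathrm{TV}(P^\pi_\rho,P^\pi_{\rho'})\le4M\;\mathrm{TV}(P^0_\rho,P^0_{\rho'})^\theta .$$

The usual change of measure gives a linear bound with constant $p^{-Q}$. Theorem 1 gives up linearity and in return removes the horizon. It makes no claim that $\rho$ can be recovered. It says that what the log hides well enough is also hidden from every other policy.

### 4.2 Sample Efficiency of Evaluation and Learning

Below, $\varepsilon\in(0,1)$, $x>0$, and $\theta$ is the exponent of Theorem 1.

**Theorem 2 (Evaluation with Known Kernels).** *Under Assumptions 1–3, take $L=(4M/\varepsilon)^{1/\theta}$. The score (4) has bias at most $\varepsilon$ under every type distribution. Given $m$ pairs of policies and rewards, suppose that*

$$n\ge2L^2\varepsilon^{-2}\{x+\log(2m)\}.$$

*Then all $m$ estimates have error at most $2\varepsilon$ with probability at least $1-e^{-x}$.*

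**Theorem 3 (Learning over All Policies).** *Let $\mathcal F$ be a family of populations containing the true one. Suppose that all satisfy Assumptions 1–3, with the same logging policy, constants, blocks, case of Assumption 2 and, in case (b), vectors $\nu_j$. Put $\varepsilon_0=\{\varepsilon/(8M)\}^{1/\theta}$. Take $N$ candidates in $\mathcal F$ whose logging laws cover those of $\mathcal F$ within $\varepsilon_0/6$ in total variation. If*

$$n\ge8\varepsilon_0^{-2}\{x+\log(2N^2)\},$$

*then $\sup_\pi\mathrm{TV}(P^\pi_{\hat\rho},P^\pi_\rho)\le\varepsilon$ with probability at least $1-e^{-x}$. On this event, for every reward, an optimal policy for $\hat\rho$ is within $4\varepsilon$ of the best history-dependent policy.*

*For populations with at most $M$ types one can take, with $C$ absolute,*

$$\log N\le\begin{cases}CM\log(1/\varepsilon_0),&\text{if the }M\text{ types are known},\\ CMQ|\mathcal S|^2|\mathcal A||\mathcal W|\log(Q/\varepsilon_0),&\text{if they are unknown}.\end{cases}$$

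Thus the horizon enters only through the cost of describing the model. Changing the policy adds no further dependence on it.

### 4.3 Limits of Sample Efficiency

Say that an estimator has *accuracy* $\varepsilon$ if its error is at most $\varepsilon$ with probability at least $3/4$ under every type distribution.

**Theorem 4 (Lower Bounds).** *In each case below there are known kernels, a logging policy satisfying Assumption 1, a target policy and a reward with the stated property.*

1. *For $p\le1/22$ and $Q\ge1/p$: there are one state and at most $8pQ$ types, and accuracy $\varepsilon=\frac12e^{-500p^2Q}$ requires $n\ge\frac12(2\varepsilon)^{-1/(125p)}$.*
2. *For any $p\le1/2$ and $Q$: there are one state and $M=2^Q$ types, and accuracy $1/2$ requires $n\ge\frac12p^{-Q}=\frac12M^{\log_2(1/p)}$.*
3. *For $p=1/2$ and $Q-1$ a positive multiple of $4$: there are four types, and accuracy $1/10$ requires $n\ge\frac12e^{(Q-1)/8}$. Yet for each type and stage, the law of $(S_{t-1},A_t)$ under the target is at most twice its law under logging.*

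We refer to these as parts (i)–(iii). With one state, Assumption 2 holds with $\tau=\beta=1$. Hence, for $\tau=1$ and fixed $\beta$, the best exponent of $M/\varepsilon$ lies between two fixed powers of $1/p$ as $p\to0$. Part (iii) shows that the coverage condition used for ordinary MDPs does not suffice once types are hidden.

## 5 Applications

The applications below are consequences of the theorems, and we report no numerical experiments. Throughout, Assumptions 1 and 2 hold with fixed constants.

**Latent MDPs.** With a fixed number of actions, take $\pi^0$ uniform. By Theorem 3, uniformly random play learns a near-optimal policy in a mixing latent MDP from $\widetilde O(Q|\mathcal S|^2|\mathcal W|)\cdot\mathrm{poly}(M/\varepsilon)$ episodes. Neither adaptive exploration nor separation is needed. Assumption 2(b) holds, for example, when the next state follows a softmax model with bounded logits.

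**Continuous random effects.** Let $z$ range over the unit ball of $\mathbb R^d$, with known kernels that are $\ell$-Lipschitz in $z$ for the distance $\mathsf h$. Then Assumption 3 holds with $M\le(1+2\ell\sqrt Q)^d$. For fixed $d$ and $\ell$, Theorem 2 gives a sample size polynomial in $Q/\varepsilon$, with no assumption on the distribution of the random effect.

**Task acquisition.** Suppose that tasks have no carry-over effect and that their outcomes are independent given the type, with known laws. Let the log perform each task independently, with a known probability in $[p,1-p]$. Any acquisition policy, including one that chooses its order adaptively, can be replayed on a complete record. Its value is therefore the value of performing every task, under a suitable reward, and Theorem 2 applies. Always-observed features and labels with finitely many values are handled by solving (4) conditionally on them.

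## 6 Discussion

Latent heterogeneity and long memory in the target policy each defeat the usual Markov remedies for the curse of horizon. Under Assumptions 1–3 with fixed constants, the two together cost only a polynomial in $M/\varepsilon$.

Three limits should be noted. The constant $c(\beta)$ from our proof is large, so the bounds are not a guide to study size. The estimators need not be computationally efficient. Finally, the logging policy must be Markov and $p$ must stay bounded away from zero. This excludes logs that choose freely among all remaining tasks at each stage, as in Ye, Zhang and Qu (2026).

The exact exponent remains open, as does the extension to history-dependent logging.

---

# Supplementary Materials

Put $\gamma=\beta^4/4$. We use small positive constants $\kappa,\alpha,\delta$, chosen in that order and depending only on $\beta$, and set

$$\eta=\beta\gamma\delta/160 .$$

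The letter $C$ denotes constants that depend on $\beta$ but not on these choices.

## S1 Derivation of the Splicing Recursion

**The splicer is well defined on the range (2).** The copying probability is at most $(1-u)/(1-\eta)\le1$. In case (b), $q\le(\beta^2/4)\cdot2\cdot\beta^{-2}=1/2$.

The stored pair always satisfies $m_1\ge0$ and $m_1+4m_2\ge0$. This holds on leaving a streak because $\omega'-\omega\ge-\eta\omega$ and $u\ge4\eta$. The update (3) clearly preserves it when $m_2\ge0$. When $m_2<0$, the new $m_1$ is at least $m_1/2-m_1/4$, and the new $m_1+4m_2$ equals

$$(1-q)m_1+(1+3v)m_2\ge m_1/2-7m_1/16\ge0.$$

Thus the probability of starting a new streak lies in $[0,2/3]$. The sum $m_1+m_2$ is almost surely positive on leaving a streak, and each update keeps at least a third of it.

**The recursion.** Fix the true type $z$ and a synthetic past $h_{j-1}$. Let $K$ be the probability of writing this past and being on a streak. For $i=1,2$, define a measure on real states by

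$$\mu_i(\tilde s)=\mathbb E\Big[\frac{m_i}{m_1+m_2}\,;\ \text{past }h_{j-1},\ \text{off a streak},\ \text{real state }\tilde s\Big].$$

Abbreviate $T=T^z_j$, $R=R_j$ and $\widetilde T=\omega'B^z_j(\cdot\mid s_{j-1})$. Let $P$ be the transition matrix of the real state off a streak. Define $k$ and $P_o$ as follows.

- In case (a), $k(\tilde s,o)=\frac12P(\tilde s,\sigma(o))$ and $P_o(\tilde s,\tilde s')=P(\tilde s,\tilde s')\big[1-\frac12\mathbb I\{\tilde s'=\sigma(o)\}\big]$.
- In case (b), $k(\tilde s,o)=\frac{\beta^2}4\bar P^z(\tilde s,\sigma(o))/\bar P^y(\tilde s,\sigma(o))$ and $P_o(\tilde s,\tilde s')=\mathbb E[1-q\,;\ \sigma(\tilde o)=\tilde s'\mid\tilde s]$.

The row sums of $P_o$ are $1-k(\tilde s,o)$ in case (a) and $1-\mathbb E_Rk(\tilde s,\cdot)$ in case (b). In both cases $0\le P_o\le P$, and the row sums are at most $1-\gamma$.

A superscript $+$ denotes the value after appending $o$ to the past. The rules of Section 3.2 give

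$$\begin{aligned}K^+&=(1-u)K\,T(o)+R(o)\textstyle\sum_{\tilde s}\mu_1(\tilde s)k(\tilde s,o),\\ \mu_1^+&=R(o)\{uK\,T^\sigma+\mu_1P_o+(1-v)\mu_2P\},\\ \mu_2^+&=R(o)\{K(\widetilde T^\sigma-T^\sigma)+v\,\mu_2P\}.\end{aligned}\tag{S1}$$

To check this, note that a streak breaks with probability $(m_1+m_2)/\omega'(\tilde o)$. Likewise, the probability of staying off a streak is the ratio of the new sum $m_1+m_2$ to the old one. In each case the new denominator in $\mu_i^+$ cancels.

Initially $K=1$ and $\mu_1=\mu_2=0$. None of $T,\widetilde T,R,P,P_o,k$ depends on $(u,v)$, so (S1) defines polynomials for all complex $u$ and $v$.

By induction $\mu_2(\mathcal S)=0$. The total weight of the past is therefore $\Lambda=K+\mu_1(\mathcal S)$, and

$$\Lambda^+=\Lambda T(o)+\zeta\{R(o)-T(o)\}+R(o)\xi(o),\qquad\zeta=uK+\mu_1(\mathcal S).\tag{S2}$$

In case (a), $\xi=0$. In case (b),

$$\xi(o)=\sum_{\tilde s}\mu_1(\tilde s)\{k(\tilde s,o)-\mathbb E_Rk(\tilde s,\cdot)\}.$$

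In both cases $\mathbb E_R\xi=0$.

Write $\Lambda^{z,y}_{u,v}(h_J)$ for the final weight. At $(u,v)=(0,1)$ the measure $\mu_1$ stays zero, so

$$\Lambda^{z,y}_{0,1}=P^\omega_z.\tag{S3}$$

## S2 Theoretical Proofs

### S2.1 Theorem 1: Change of Policy

Fix a control. For $y,y'\in\mathcal N$, define functions of the history by

$$\psi_j^{y,y'}=\frac{\sqrt{T_j^{y'}(o_j)}-\sqrt{T_j^{y}(o_j)}}{\sqrt{T_j^{y'}(o_j)}+\sqrt{T_j^{y}(o_j)}},\qquad U(y,y')=\sum_{j}\psi_j^{y,y'},$$

with $0/0=0$. Let $\hat y(h_J)$ minimize $\max_{y'}U(y,y')$ over $y\in\mathcal N$, with ties broken in a fixed order.

The key fact is that the complex weights stay bounded on the histories that select the reference type.

**Lemma 1 (Localized Bound).** *For all $z\in\mathcal Z$, $y\in\mathcal N$, and complex $u,v$ with $|u|\le16\eta$ and $|v|\le1+\beta/2$,*

$$\sum_{h:\ \hat y(h)=y}|\Lambda^{z,y}_{u,v}(h)|\le15M .$$

We also use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Take an open disc, a nondegenerate closed segment inside it, and a point of the disc. There is $\vartheta\in(0,1]$, unchanged by rescaling this configuration, with the following property. A polynomial bounded in modulus by $A$ on the disc and by $a\le A$ on the segment is bounded by $A^{1-\vartheta}a^\vartheta$ at the point.

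*Proof of Theorem 1.* Let $D(\Gamma)$ be the supremum of $\|P^\omega_\Delta\|$ over controls with cap $\Gamma$. Then $D(\Gamma)\le1$ and $D(1)=\|P^0_\Delta\|$.

**Part 1: One reduction of the cap.** Fix a control with cap $\Gamma$. For $y\in\mathcal N$, consider the polynomial

$$F_y(u,v)=\sum_{h:\ \hat y(h)=y}\operatorname{sign}\{P^\omega_\Delta(h)\}\int\Lambda^{z,y}_{u,v}(h)\,\Delta(dz).$$

By (S3), $\|P^\omega_\Delta\|=\sum_yF_y(0,1)$. By Lemma 1, $|F_y|\le15M$ whenever $|u|\le16\eta$ and $|v|\le1+\beta/2$.

For $(u,v)$ in the range (2), $\Lambda^{z,y}_{u,v}$ is the law of the splicer's output. The splicer does not use $z$. Conditionally on its private randomness, it is a control with cap $\Gamma'$ followed by a deterministic map of the real history. Hence $|F_y|\le D(\Gamma')$ on that range.

Apply the two-constants theorem in $u$ at the point $0$, for each $v\in[0,1/4]$. Then apply it in $v$ at the point $1$. This gives $|F_y(0,1)|\le15M\,D(\Gamma')^{\theta_0}$ for some $\theta_0\in(0,1/2]$ depending only on $\beta$. Summing over $y$,

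$$D(\Gamma)\le15M^2D(\Gamma')^{\theta_0}.\tag{S4}$$

**Part 2: Iteration.** Start from $\Gamma_0=p^{-\tau}\ge2$. By (1), the cap reaches $1$ after $m\le2+\eta^{-1}\log(\Gamma_0/\eta)$ steps. Since $1+\theta_0+\theta_0^2+\cdots\le2$, iterating (S4) yields

$$D(\Gamma_0)\le225M^4D(1)^{\theta_0^m}.$$

As $D(\Gamma_0)\le1$, we have $D(\Gamma_0)\le D(\Gamma_0)^{1/4}\le4M\,D(1)^{\theta_0^m/4}$. Moreover, $\theta_0^m/4\ge\Gamma_0^{-c}$ for some $c=c(\beta)$.

Every policy is a control with cap $\Gamma_0$, which proves the first claim. The second follows by taking $\Delta=(\rho-\rho')/2$. ∎

It remains to prove Lemma 1. Fix $z,y,u,v$ as in its statement, and take $z_0$ from Assumption 3. Define

$$e_j(h_{j-1})=\mathsf h^2(T_j^z,R_j),\qquad\bar e_j(h_{j-2})=\sum_oR_{j-1}(o)\,e_j(h_{j-2},o),$$

with $\bar e_1=e_{J+1}=\bar e_{J+1}=0$. All these quantities lie in $[0,2]$.

Let $d_j$ be the part of the sum in Assumption 3 contributed by block $j$, so that $\sum_jd_j\le1$. Then

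$$\mathsf h^2(T_j^z,T_j^{z_0})\le d_j.\tag{S5}$$

Indeed, under any policy the affinity $1-\mathsf h^2/2$ of a block is at least the product of the smallest affinities of its stages. The bound extends to admissible weights because $\mathsf h^2(\omega B,\omega B')$ is linear in $\omega$.

#### Lemma 2 (Weight off a Streak)

*Define $\Psi$ along each history by the initial value $1$ and*

$$\Psi^+=\max\{|\Lambda^+|,\ (1-\gamma/2)R(o)\Psi\}.$$

*Then the terms of (S2) at block $j$ satisfy*

$$|\zeta|\le2\delta\Psi,\qquad|\xi|\le\delta\Psi,\qquad\mathbb E_R|\xi|^2\le C\delta^2\Psi^2\bar e_j .$$

*Proof.* Put $\|\mu\|_*=\|\mu_1\|+(12/\beta)\|\mu_2\|$. We show by induction that $\|\mu\|_*\le\delta\Psi$, which also gives $|K|\le2\Psi$.

All rows of $P$ dominate a common measure of mass $\beta$, and $\mu_2$ has total mass zero. Hence $\|\mu_2P\|\le(1-\beta)\|\mu_2\|$. We also have

$$|v|(1-\beta)\le1-\beta/2,\qquad|1-v|\le3,\qquad\|\widetilde T-T\|\le2\eta.$$

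Since $3+(12/\beta)(1-\beta/2)=(12/\beta)(1-\beta/4)$ and $\beta/4\ge\gamma$, the recursion (S1) gives

$$\|\mu^+\|_*\le R(o)\{(1-\gamma)\|\mu\|_*+(40\eta/\beta)|K|\}\le(1-\gamma/2)R(o)\,\delta\Psi\le\delta\Psi^+ .$$

This completes the induction, and the bounds on $|\zeta|$ and $|\xi|$ follow.

The last bound needs proof only in case (b). There $T^\sigma$ and the rows of $P$ are at most $\nu_j/\beta$. By (S1),

$$|\mu_1^+|\le R(o)\cdot2\delta\Psi\,\nu_j/\beta\le(4\delta/\beta)\Psi^+\nu_j$$

pointwise. Applied to the preceding block, this gives $|\mu_1|\le C\delta\Psi R_{j-1}^\sigma$ for $j\ge2$. For $j=1$ we have $\mu_1=0$.

The laws $R^\sigma$, $\bar P^z(\tilde s,\cdot)$ and $\bar P^y(\tilde s,\cdot)$ are within a factor $\beta^{-2}$ of each other. Therefore

$$\operatorname{Var}_Rk(\tilde s,\cdot)\le\mathbb E_R\{k(\tilde s,\cdot)-\beta^2/4\}^2\le C\,\mathsf h^2\{\bar P^z(\tilde s,\cdot),\bar P^y(\tilde s,\cdot)\}.$$

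By data processing and linearity in $\bar\omega$, the last Hellinger term is at most the mean of $e_j(h_{j-2},o)$ over $o\sim R_{j-1}$ given $\sigma(o)=\tilde s$. Cauchy–Schwarz now yields

$$\mathbb E_R|\xi|^2\le\|\mu_1\|\sum_{\tilde s}|\mu_1(\tilde s)|\operatorname{Var}_Rk(\tilde s,\cdot)\le C\delta^2\Psi^2\bar e_j.\qquad∎$$

#### Lemma 3 (Selection Weights)

*For $y'\in\mathcal N$, put $g_j=e_j-\bar e_j/4$ and*

$$\chi_j=\psi_j^{z_0,y}+\psi_j^{z_0,y'}+(g_j-g_{j+1})/32 .$$

*Let $\mathbb E_T$ average over $o_j\sim T_j^z$ with the past fixed. Put*

$$I_j=e_j+\bar e_j+\mathbb E_Te_{j+1}+\mathsf h^2(T^z_j,T_j^{y'}).$$

*Then $|\chi_j|\le3$ and $\mathbb E_T\chi_j^2+\mathbb E_R\chi_j^2\le C(I_j+d_j)$. For sufficiently small $\kappa$,*

$$\mathbb E_Te^{\kappa\chi_j}\le1-\kappa I_j/256+d_j.\tag{S6}$$

*Moreover,*

$$\mathbb I\{\hat y=y\}\le\sum_{y'\in\mathcal N}\exp\Big(\kappa\sum_j\chi_j\Big).\tag{S7}$$

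*Proof.* Consider laws $T,T_0,T_1$, and define the vectors

$$\mathbf m=\tfrac12(\sqrt{T_0}+\sqrt{T_1}),\qquad\mathbf a=\tfrac12(\sqrt{T_1}-\sqrt{T_0}),\qquad\mathbf b=\sqrt T-\sqrt{T_0}.$$

Put $\psi=\mathbf a/\mathbf m$. Then $\sqrt T=\mathbf m+\mathbf b-\mathbf a$, $\langle\mathbf m,\mathbf a\rangle=0$ and $|\psi|\le1$. Hence

$$\mathbb E_T\psi\le2\langle\mathbf b-\mathbf a,\mathbf a\rangle+\|\mathbf b-\mathbf a\|_2^2=\|\mathbf b\|_2^2-\|\mathbf a\|_2^2 .$$

Since $T\le8\mathbf m^2+2\mathbf b^2$, we also have $\mathbb E_T\psi^2\le8\|\mathbf a\|_2^2+2\|\mathbf b\|_2^2$.

Take $T_0=T_j^{z_0}$. The triangle inequality and (S5) turn these bounds into

$$\mathbb E_T\psi\le-\tfrac18\mathsf h^2(T,T_1)+\tfrac54d_j,\qquad\mathbb E_T\psi^2\le4\mathsf h^2(T,T_1)+6d_j .\tag{S8}$$

Next, $R\le2T+2(\sqrt R-\sqrt T)^2$ pointwise. This gives $\bar e_{j+1}\le2\mathbb E_Te_{j+1}+4e_j$, and so

$$\mathbb E_T(g_j-g_{j+1})\le2e_j-\bar e_j/4-\mathbb E_Te_{j+1}/2 .$$

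Together with (S8) for $T_1=R_j$ and $T_1=T_j^{y'}$, this shows that $\mathbb E_T\chi_j\le-I_j/128+3d_j$.

Every $e_j$ and $\bar e_j$ is at most $2$. So $|\chi_j|\le3$, and the same bounds give $\mathbb E_T\chi_j^2\le C(I_j+d_j)$. The pointwise bound on $R$ gives $\mathbb E_R\chi_j^2\le2\mathbb E_T\chi_j^2+18e_j$. Inequality (S6) follows from $e^w\le1+w+w^2$ for $|w|\le1$.

Finally, if $\hat y=y$, then

$$-U(z_0,y)=U(y,z_0)\le\max_{y'}U(y,y')\le\max_{y'}U(z_0,y').$$

So some $y'$ has $U(z_0,y)+U(z_0,y')\ge0$. The remaining terms of $\sum_j\chi_j$ telescope to $g_1/32=e_1/32\ge0$. This proves (S7). ∎

Fix $\kappa\le\gamma/48$ small enough for (S6).

#### Lemma 4 (One-Block Potential Bound)

*For suitable $\alpha,\delta\in(0,1)$, the potential $\Phi=|\Lambda|+\alpha\Psi$ satisfies, for every past and every $y'\in\mathcal N$,*

$$\sum_oe^{\kappa\chi_j}\Phi^+\le(1+2d_j)\Phi .$$

*Proof.* Drop the index $j$. If $\Psi=0$, both sides vanish. Otherwise rescale and rotate so that $\Psi=1$ and $\Lambda=\lambda\in[0,1]$. Records with $R+T=0$ contribute nothing and are discarded.

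By (S2), $\Lambda^+=\lambda T+b$ with $b=\zeta(R-T)+R\xi$. Lemma 2 and the inequality $(R-T)^2/(R+T)\le2(\sqrt R-\sqrt T)^2$ give

$$\sum_ob=0,\qquad|b|\le3\delta(R+T),\qquad\sum_o\frac{|b|^2}{R+T}\le C\delta^2I.\tag{S9}$$

Let $\mathcal B=\{o:|R-T|>\gamma(R+T)/100\}$. The same inequality gives $(R+T)(\mathcal B)\le CI$. Outside $\mathcal B$ we have $|T-R|\le\gamma R/32$. We require $\delta\le\gamma/100$.

**Case 1: $\lambda\ge1-\gamma/4$.** We use

$$|\lambda T+b|\le\lambda T+\operatorname{Re}b+\begin{cases}|b|^2/(2\lambda T),&o\notin\mathcal B,\\2|b|,&o\in\mathcal B.\end{cases}$$

By (S9), the last term sums to at most $C\delta I$. Since $\sum b=0$ and $|e^{\kappa\chi}-1|\le|\chi|$, Cauchy–Schwarz and Lemma 3 give

$$\sum_oe^{\kappa\chi}\operatorname{Re}b\le\Big\{\sum_o(R+T)\chi^2\Big\}^{1/2}\Big\{\sum_o\frac{|b|^2}{R+T}\Big\}^{1/2}\le C\delta(I+d).$$

By (S6), therefore,

$$\sum_oe^{\kappa\chi}|\Lambda^+|\le\lambda(1-\kappa I/256+d)+C\delta(I+d).$$

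Outside $\mathcal B$,

$$|\Lambda^+|\ge\{(1-\gamma/4)(1-\gamma/32)-9\delta\}R\ge(1-\gamma/2)R.$$

Hence $\Psi^+\le|\Lambda^+|+R\,\mathbb I_{\mathcal B}$ everywhere, and

$$\sum_oe^{\kappa\chi}\Phi^+\le(1+\alpha)\lambda(1-\kappa I/256+d)+C(\alpha+\delta)(I+d).$$

If $C(\alpha+\delta)\le\kappa/512$, the right side is at most $(1+2d)(1+\alpha)\lambda\le(1+2d)\Phi$.

**Case 2: $\lambda<1-\gamma/4$.** The triangle inequality, (S6) and (S9) give

$$\sum_oe^{\kappa\chi}|\Lambda^+|\le\lambda(1-\kappa I/256+d)+C\delta .$$

Outside $\mathcal B$ we have $\lambda T\le(1-\gamma/8)R$. Thus, everywhere,

$$\Psi^+\le(1-\gamma/8)R+\lambda T\,\mathbb I_{\mathcal B}+|b|.$$

Because $e^{3\kappa}(1-\gamma/8)\le1-\gamma/16$, it follows that

$$\sum_oe^{\kappa\chi}\Psi^+\le1-\gamma/16+C\lambda I+C\delta .$$

Adding the two bounds with weights $1$ and $\alpha$,

$$\sum_oe^{\kappa\chi}\Phi^+\le\lambda(1+d)+\alpha-\lambda I(\kappa/256-C\alpha)-(\alpha\gamma/16-C\delta).$$

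Choose $\alpha$ small relative to $\kappa$, and then $\delta$ small relative to $\alpha\gamma$. The right side is then at most $(1+d)\Phi$, and the requirement of Case 1 also holds. ∎

*Proof of Lemma 1.* Initially $\Phi=1+\alpha\le2$. Summing out the blocks from last to first with Lemma 4 gives, for each $y'$,

$$\sum_h\exp\Big(\kappa\sum_j\chi_j\Big)|\Lambda^{z,y}_{u,v}(h)|\le2\prod_j(1+2d_j)\le2e^2<15 .$$

Sum over $y'\in\mathcal N$ and apply (S7). ∎

### S2.2 Theorem 2: Evaluation with Known Kernels

*Proof.* Let $\|\Delta\|\le1$. If $\|P^0_\Delta\|\le1/L$, Theorem 1 gives $\|P_\Delta^\pi\|\le\varepsilon$. Otherwise $\|P^\pi_\Delta\|\le1\le L\|P^0_\Delta\|$. In both cases

$$P_\Delta^\pi r-L\|P_\Delta^0\|\le\varepsilon.$$

The expression $P_\Delta^\pi r-P^0_\Delta\phi$ is affine in each of $\Delta$ and $\phi$, and $\phi$ ranges over a finite-dimensional cube. By the minimax theorem,

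$$\min_{\|\phi\|_\infty\le L}\sup_z|P_z^\pi r-P_z^0\phi|=\sup_{\|\Delta\|\le1}\{P^\pi_\Delta r-L\|P^0_\Delta\|\}\le\varepsilon .$$

This proves the bias bound. By Hoeffding's inequality, each sample mean is more than $\varepsilon$ from its expectation with probability at most $2\exp\{-n\varepsilon^2/(2L^2)\}$. A union bound finishes the proof. ∎

### S2.3 Theorem 3: Learning over All Policies

*Proof.* There are at most $N^2$ comparison sets. By Hoeffding's inequality, with probability at least $1-e^{-x}$ all their empirical frequencies are within $\varepsilon_0/4$ of the truth.

Let $\rho_*$ be a candidate whose logging law is within $\varepsilon_0/6$ of the true one. Its largest empirical deviation is at most $\varepsilon_0/6+\varepsilon_0/4$, and hence so is that of $\hat\rho$. The distance between two candidates is attained on a comparison set. Therefore

$$\mathrm{TV}(P^0_{\hat\rho},P^0_\rho)\le2(\varepsilon_0/6+\varepsilon_0/4)+\varepsilon_0/6=\varepsilon_0 .$$

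The union of the true and fitted type sets satisfies Assumptions 1–3 with $2M$ in place of $M$. Theorem 1 bounds the distance under every policy by $8M\varepsilon_0^\theta=\varepsilon$. Every value is then estimated within $2\varepsilon$, so the regret is at most $4\varepsilon$.

For the covering bounds, a probability simplex on $m$ points can be partitioned into $(C/\epsilon)^m$ cells of $\ell_1$-diameter at most $\epsilon\le1$, with $C$ absolute. With known types, partition the simplex of type frequencies at scale $\varepsilon_0/3$.

With unknown types, use the scale $\epsilon=\varepsilon_0/\{3(Q+1)\}$. Partition the type frequencies and each of the $MQ|\mathcal S||\mathcal A|$ transition vectors on $\mathcal W\times\mathcal S$. By coupling stage by stage, two populations in the same product cell have logging laws within $(Q+1)\epsilon/2=\varepsilon_0/6$. In either case, choose one member of $\mathcal F$ from each cell that meets it. ∎

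### S2.4 Theorem 4: Lower Bounds

*Proof.* Suppose that two type distributions give values more than $2\varepsilon$ apart. An estimator with accuracy $\varepsilon$ distinguishes them with both error probabilities at most $1/4$. Hence

$$n\,\mathrm{TV}(P_\rho^0,P^0_{\rho'})\ge1/2.\tag{S10}$$

In (i) and (ii), the log performs each task independently with probability $p$, a skipped task returns $0$, and the target performs every task.

**(i)** A performed task returns a Bernoulli$(z)$ outcome. Put $k=\lceil6pQ\rceil\le7pQ$ and $\varphi=\pi k/Q\le1$, where $\pi$ here denotes the circle constant. Take the reward $r=\cos\{\varphi(2\sum_tW_t-Q)\}$. Its mean for type $z$ under the target is

$$\operatorname{Re}\{\cos\varphi+i(2z-1)\sin\varphi\}^Q .$$

As $z$ increases from $1/2$ to $1$, the argument of this power increases continuously from $0$ to $\pi k$. Its modulus is at least

$$\cos^Q\varphi\ge e^{-Q\varphi^2}\ge e^{-500p^2Q}=2\varepsilon.$$

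Choose types $z_0<\dots<z_k$ with arguments $0,\pi,\dots,\pi k$. There are at most $8pQ$ of them, and their values alternate in sign with magnitude at least $2\varepsilon$.

The divided-difference coefficients $c_j=\prod_{l\ne j}(z_j-z_l)^{-1}$ also alternate in sign, and they annihilate polynomials of degree below $k$. Let $\rho$ and $\rho'$ be proportional to $|c_j|$ on the even and odd indices, respectively. They have the same moments of order below $k$, and their values differ by at least $4\varepsilon$.

Their logging laws agree on all records with fewer than $k$ performed tasks. Consequently

$$\mathrm{TV}(P_\rho^0,P^0_{\rho'})\le\binom Qkp^k\le(e/6)^k\le e^{-4pQ}=(2\varepsilon)^{1/(125p)} .$$

Apply (S10).

**(ii)** Let the types be $z\in\{-1,1\}^Q$. Task $t$ returns $z_t$, and $r=\prod_tW_t$. The uniform laws on the two parity classes have values $1$ and $-1$. Their logging laws agree unless all tasks are performed, which has probability $p^Q$. Apply (S10).

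**(iii)** Put $m=Q-1$, $\mathcal S=\mathbb Z/2m\mathbb Z$ and $E=\{0,\dots,m/4-1\}$. The state $S_1$ is uniform, and $S_t=S_{t-1}+A_t$ for $t\ge2$, with $A_t\in\{0,1\}$. Logged actions are fair coins, and the target always chooses $1$. From stage one onward the state is uniform under both policies, which gives the ratio bound $2$.

The types are $z\in\{-1,1\}^2$. Set

$$W_1=z_1\mathbb I\{S_1\in E\},\qquad W_Q=z_2\mathbb I\{S_Q\in E+m\},$$

let all other outcomes be zero, and take $r=W_1W_Q$. The uniform laws on $\{z_1=z_2\}$ and $\{z_1=-z_2\}$ have values $1/8$ and $-1/8$.

Their logging laws agree unless both outcomes are nonzero. That event requires $\sum_{t\ge2}A_t>3m/4$, which has probability at most $e^{-m/8}$ by Hoeffding's inequality. Apply (S10). ∎
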